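\documentclass{article}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\tr}{\mathop{\mathrm{tr}}}
\newcommand{\codim}{\mathop{\mathrm{codim}}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ket}[1]{| #1 \rangle}
\newcommand{\bra}[1]{\langle #1 |}
\newcommand{\eps}{\epsilon}
\newcommand{\T}{\mathrm{MM}}
\newcommand{\G}{\mathcal{G}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Matrix multiplication from graphs with many triangles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The simplex algorithm of Grochow and Moore writes $n \times n$ matrix multiplication as a sum over the triangles of the complete graph $K_{n+1}$, plus one further term. We determine which graphs on $O(n)$ vertices can take the place of the complete graph. Over any infinite field, if a tripartite graph with parts of size $N$ has at least $\eps N^3$ triangles, then linear forms can be placed on its edges so that the sum over its triangles is exactly $n \times n$ matrix multiplication, where $n=\lfloor \delta N \rfloor$ and $\delta>0$ depends only on $\eps$. This holds even though the largest balanced complete tripartite subgraph may have only logarithmic size. Conversely, linear size forces a positive density of triangles, so algorithms of this shape are necessarily cubic. The construction uses one copy of the graph, with no tensor powers or limits. We extend it from the triangle to every fixed hypergraph, including cliques, hypercliques, and tensor networks.
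\end{abstract}

\section{Introduction}

Fast algorithms for matrix multiplication rest on identities that express $\tr ABC$ as a short sum of products of linear forms. The first was Strassen's identity for $2 \times 2$ matrices~\cite{strassen}, and the exponent of matrix multiplication is now known to be at most $9/4$~\cite{openai,li}. Many of the advances in between began by computing an incomplete or damaged matrix product, and then extracted a complete one from it.

Using the symmetries of a simplex, Grochow and Moore~\cite{GM,GMdesign} extended Strassen's identity to one with $n^3-n+1$ terms for every $n$. Their identity has an unusual shape. Apart from a single extra term, its linear forms sit on the directed edges of the complete graph $K_{n+1}$, and it has one product for each ordered triangle. In other words, it extracts a complete $n \times n$ product from an $(n+1) \times (n+1)$ product in which all three diagonals are missing. One would like to know how many more entries can be missing, and whether a graph with far fewer triangles could give a subcubic algorithm.

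Here we answer both questions for graphs with $O(n)$ vertices, over any infinite field. A family of tripartite graphs with parts of size $N$ supports such an identity with $n=\Omega(N)$ if and only if it has $\Omega(N^3)$ triangles (Theorems~\ref{thm:triangles} and~\ref{thm:converse}). The ``only if'' direction is a short consequence of the triangle removal lemma, and shows that algorithms of this shape can improve on $n^3-n+1$ by at most a constant factor. Our main contribution is the ``if'' direction. It requires no symmetry or regularity of the graph, and no extra term. For instance, if we force a random $99\%$ of the entries of each of $A$, $B$, and $C$ to be zero, then what remains of $\tr ABC$ still computes a complete matrix product of linear size.

Matrix products with missing entries have been studied since the work of Sch\"onhage~\cite{schonhage}, and their behavior under high tensor powers is now well understood~\cite{vrana,li}. To our knowledge, no earlier method obtains a complete product of linear size from a \emph{single} copy of an arbitrary pattern with positive triangle density. In the final section we show that the phenomenon is not special to triangles: for every fixed hypergraph $H$, the sum over the copies of $H$ in any host where they have positive density can simulate the same sum in a complete host of linear size (Theorem~\ref{thm:general}). One can read this as an algebraic Erd\H{o}s--Stone theorem, in which allowing linear substitutions replaces logarithmic size by linear size. Our constants are small, exponentially so in the inverse density even for triangles, and we obtain no new bound on the exponent.

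\section{Background}
\label{sec:prelim}

Throughout, $\F$ is an infinite field and $[n]=\{1,\ldots,n\}$. We regard tensors as multilinear forms; see~\cite{BCS} for rank, border rank, and their relation to complexity. The matrix multiplication tensor is $\T_n(A,B,C)=\tr ABC$, where $A,B,C$ are $n \times n$. A tensor $T'$ is a \emph{restriction} of $T$, written $T' \le T$, if there are linear maps $L_1,\ldots,L_k$ such that
\[
T'(A_1,\ldots,A_k) = T(L_1A_1,\ldots,L_kA_k) \, .
\]
Restriction is transitive, and cannot increase rank or border rank.

Let $\Gamma$ be a tripartite graph with parts $X,Y,Z$. Its \emph{triangle tensor} is
\[
T_\Gamma(A,B,C) = \sum_{xyz \text{ a triangle of } \Gamma} A_{xy} B_{yz} C_{zx} \, .
\]
This is $\tr ABC$ on matrices that are required to vanish at the non-edges, which we call \emph{holes}. Deleting edges or vertices gives a restriction. We treat an ordinary graph as tripartite by taking three copies of its vertex set.

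The following table summarizes the known ways of recovering a complete product from $T_\Gamma$ when the parts have size $N$. Here $\eps>0$ is a constant, and the volume of an $a \times b$ by $b \times c$ product is $abc$.
\begin{table}[!htbp]
\begin{center}
\small
\begin{tabular}{l|l|l|l}
Source & Assumption & Uses & Yields \\ \hline
\cite{nikiforov} & $\eps N^3$ triangles & one copy & $\T_n$, $n=\Omega(\log N)$ \\
\cite{schonhage} & one matrix has no holes & tensor powers & volume equal to the triangle count \\
\cite{VXXZ} & hole fraction $O(1/\log N)$ & $N^{o(1)}$ copies & $\T_N$ \\
\cite{vrana,li} & none & tensor powers & volume equal to the triangle count \\
Theorem~\ref{thm:triangles} & $\eps N^3$ triangles & one copy & $\T_n$, $n=\Omega(N)$
\end{tabular}
\end{center}
\end{table}

The first row comes from finding a complete tripartite subgraph. Random graphs show that this cannot give more than $O(\log N)$; see~\cite{FWZ,mubayi} for recent work on such blow-ups. The third row builds on work of Duan and on~\cite{DWZ}. The fourth combines a theorem of Vrana with the untwisting lemma that Li isolates from~\cite{openai}. It loses nothing in volume and even allows arbitrary coefficients, but like the second row it is an asymptotic statement.

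We borrow several ideas. Lemma~\ref{lem:interp} is the multiplication rule for packed secret sharing~\cite{BGW,FY}, and the second half of Lemma~\ref{lem:oneside} is Sch\"onhage's compression step~\cite{schonhage}. Codes have also been used to repair the \emph{output} of a faulty matrix product~\cite{HS}. The choice of a vertex in Section~\ref{sec:blocks} is a form of dependent random choice~\cite{FS}, and the reference points of Section~\ref{sec:general} are in the spirit of the local repair rules of Austin and Tao~\cite{AT}.

Our lower bounds use the removal lemma~\cite{RS,gowers,NRS}, in the partite form of~\cite{tao}. For triangles it says that for every $\gamma>0$ there is an $\eps>0$ such that a tripartite graph with parts of size $N$ and fewer than $\eps N^3$ triangles can be made triangle-free by deleting fewer than $\gamma N^2$ edges. Our constructions do not use it.

\section{Using interpolation to rediscover the simplex algorithm}
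\label{sec:simplex}

We first derive the identity of~\cite{GM} without reference to a group. Let $X$ be a set of $N$ elements of $\F$, and let $W \subseteq \F^X$ be the space of polynomials of degree less than $n$, each recorded by its values on $X$. Any $n$ of these values determine the polynomial.

Suppose we have a graph on $X$ with minimum degree at least $n$, and choose $n$ neighbors of each vertex $x$. Given a linear map $A \colon W \to W$, we can write $(Af)(x)$ as a linear combination of the values of $f$ at these neighbors. Let the coefficients form row $x$ of an $N \times N$ matrix $\widetilde A$. Then $\widetilde A$ depends linearly on $A$, vanishes at the holes, and agrees with $A$ on $W$. Writing $\overline A$ for the map it induces on $\F^X/W$, we have
\begin{equation}
\label{eq:quotient}
\tr \widetilde A \widetilde B \widetilde C = \tr ABC + \tr \overline A\, \overline B\, \overline C \, .
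\end{equation}
For $K_{n+1}$ the quotient is one-dimensional. Since $\widetilde A$ has zero diagonal, the scalar $\overline A$ must be $-\tr A$, and so
\begin{equation}
\label{eq:simplex}
\tr ABC = (\tr A)(\tr B)(\tr C) + \sum_{x,y,z \text{ distinct}} \widetilde A_{xy} \widetilde B_{yz} \widetilde C_{zx} \, .
\end{equation}
This has $n^3-n+1$ terms. All we used is that $W$ is a hyperplane whose equation involves every coordinate. Over the reals, we can instead embed $\mathbb{R}^n$ by taking inner products with the unit vectors $w_1,\ldots,w_{n+1}$ of a regular simplex. Then $\widetilde A_{xy} = \frac{n}{n+1} \bra{w_x} A \ket{w_y-w_x}$, and~\eqref{eq:simplex} is exactly the identity of Grochow and Moore.

With more holes, the correction term in~\eqref{eq:quotient} becomes a matrix product in its own right. We can avoid it by interpolating along one index at a time. It will be useful to allow any number $s \ge 1$ of factors to share this index.

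\begin{lemma}
\label{lem:interp}
Let $X$ be a finite set, and let $n \ge 1$ and $t_1,\ldots,t_s \ge 0$ be integers with $\sum_{e=1}^s (t_e+n-1) < |X|$. For each $e \in [s]$ and each $S \subseteq X$ with $|S| \le t_e$, there is a linear map $L_{e,S} \colon \F^n \to \F^X$ whose values vanish on $S$, such that
\begin{equation}
\label{eq:interp}
\sum_{x \in X} \prod_{e=1}^s (L_{e,S_e} a_e)(x) = \sum_{i=1}^n \prod_{e=1}^s a_e(i)
\end{equation}
for all vectors $a_e \in \F^n$ and all sets $S_e$ with $|S_e| \le t_e$.
\end{lemma}

\begin{proof}
Identify $X$ with a subset of $\F$, and pick distinct $p_1,\ldots,p_n \in \F \setminus X$. By Lagrange interpolation there are weights $\kappa_x$ such that $\sum_i F(p_i) = \sum_x \kappa_x F(x)$ whenever $\deg F < |X|$. Let $f_{S,a}$ be the polynomial of degree at most $|S|+n-1$ that vanishes on $S$ and takes the value $a(i)$ at $p_i$. It is linear in $a$. Set $(L_{1,S}a)(x) = \kappa_x f_{S,a}(x)$, and $(L_{e,S}a)(x) = f_{S,a}(x)$ for $e>1$. The product $F=\prod_e f_{S_e,a_e}$ has degree less than $|X|$, which gives~\eqref{eq:interp}.
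\end{proof}

The point is that each factor is encoded knowing only its own holes. Some hypothesis on their total number is unavoidable, since the left side of~\eqref{eq:interp} vanishes if the $S_e$ cover $X$. For graphs of uniform density, this confines us to densities above $1/2$. Going further requires a second idea.

\section{Constructions for sparser graphs}
\label{sec:triangles}

Our plan is to make one of the three sides of the graph nearly complete at the expense of a second side. The second side becomes very sparse, but any positive density there turns out to be enough. This leads to the following.

\begin{theorem}
\label{thm:triangles}
Let $0<\eps\le 1$, and put $m=\lceil 8/\eps \rceil$ and $\delta = (\eps/8)^{m+2}/(4m)$. If $\Gamma$ is a tripartite graph with parts of size $N$ and at least $\eps N^3$ triangles, then $\T_n \le T_\Gamma$ for $n=\lfloor \delta N \rfloor$, over any infinite field.
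\end{theorem}

When $n \ge 1$, splitting into blocks writes $\T_N$ as a sum of $\lceil N/n \rceil^3 \le (3/\delta)^3$ restrictions of $\T_n$. Since $T_\Gamma \le \T_N$, it follows that the rank of $T_\Gamma$ equals that of $\T_N$ up to a factor depending only on $\eps$. The same is true of border rank.

\subsection{When one side is nearly complete}

\begin{lemma}
\label{lem:oneside}
Let $\Gamma$ have parts $X,Y,Z$ of any sizes, and let $n \ge 1$. Suppose that every $y \in Y$ has at least $d$ neighbors in $X$, and every $z \in Z$ has at most $t$ non-neighbors in $X$, where $d \ge t+2n$. Suppose also that at least $n$ vertices of $Y$ have at least $n$ neighbors each in $Z$. Then $\T_n \le T_\Gamma$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:interp} with $s=2$, $t_1=|X|-\lceil d \rceil$, and $t_2=\lfloor t \rfloor$ to the columns of $A$ and the rows of $C$, in each case taking $S$ to be the set of holes. This restricts $T_\Gamma$ to
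\[
\sum_{yz \text{ an edge}} B_{yz} \sum_{i=1}^n A'_{iy} C'_{zi} \, ,
\]
where $A'$ and $C'$ have no holes. Keep $n$ vertices of $Y$ that have at least $n$ neighbors in $Z$, and identify $Z$ with a subset of $\F$. Given $n \times n$ matrices $B''$ and $C''$, substitute $C'_{zi} = \sum_{k=1}^n z^{k-1} C''_{ki}$. For each $y$, let row $y$ of $B$ be the solution, supported on $n$ fixed neighbors of $y$, of the Vandermonde system
\[
\sum_z B_{yz} z^{k-1} = B''_{yk} \qquad (1 \le k \le n) \, .
\]
The result is $\sum_{i,y,k} A'_{iy} B''_{yk} C''_{ki} = \tr A'B''C''$.
\end{proof}

\subsection{Trading density between two sides}

\begin{lemma}
\label{lem:merge}
Let $\mathcal K$ be a family of disjoint subsets of $Z$, called blocks. Define a graph $\Gamma'$ with parts $X,Y,\mathcal K$ as follows. Keep the edges between $X$ and $Y$. Join $x \in X$ to a block $K$ if $x$ is adjacent to \emph{some} vertex of $K$, and join $y \in Y$ to $K$ if $y$ is adjacent to \emph{every} vertex of $K$. Then $T_{\Gamma'} \le T_\Gamma$.
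\end{lemma}

\begin{proof}
For each edge $yK$, set $B_{yz}=B'_{yK}$ for all $z \in K$. For each edge $Kx$, choose one neighbor $z \in K$ of $x$ and set $C_{zx}=C'_{Kx}$. Set all other entries of $B$ and $C$ to zero. Then $\sum_{z \in K} B_{yz} C_{zx} = B'_{yK} C'_{Kx}$ for all $x,y,K$.
\end{proof}

To see why this helps, consider a random graph with edge probability $p$, and blocks of size $m$. The three densities $p,p,p$ become
\[
p \, , \qquad p^m \, , \qquad 1-(1-p)^m \, .
\]
Once $(1-p)^m < p$, these are the densities that Lemma~\ref{lem:oneside} asks for. In an arbitrary graph, however, a block contained in the neighborhood of $y$ may reach only a small part of $X$. We have to find one subset of $X$ that works for many blocks at once.

\subsection{Choosing the blocks}
\label{sec:blocks}

The subset we need is the neighborhood of a single well-chosen vertex $z_0$.

\begin{proof}[Proof of Theorem~\ref{thm:triangles}]
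Let $\beta=(\eps/8)^{m+2}$. We may assume that $n \ge 1$, so that $N \ge 4m/\beta \ge 8m/\eps$.

Call an edge between $Y$ and $Z$ \emph{heavy} if it lies in at least $\eps N/2$ triangles, and delete the other edges between $Y$ and $Z$. At least $\eps N^2/2$ heavy edges remain, so at least $\eps N/4$ vertices of $Y$ have at least $\eps N/4$ neighbors in $Z$.

A \emph{fan} is a tuple $(y;z_0,z_1,\ldots,z_m)$ in which the $z_i \in Z$ are distinct neighbors of $y \in Y$. Since $\eps N/4-m \ge \eps N/8$, there are at least $(\eps N/4)(\eps N/8)^{m+1} = 2\beta N^{m+2}$ fans. For a given fan, let $P_i$ be the set of vertices of $X$ adjacent to $z_i$ but to no other $z_j$. These sets are disjoint, so $|P_i| > \eps N/4$ for at most $4/\eps \le (m+1)/2$ indices $i$. Call the fan \emph{good} if $|P_0| \le \eps N/4$. Permuting the $z_i$ in a fan gives another fan, so at least half of all fans are good. We can therefore fix $z_0$ so that at least $\beta N^{m+1}$ choices of $(y;z_1,\ldots,z_m)$ complete it to a good fan.

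Now choose $q=\lfloor N/m \rfloor$ disjoint blocks in $Z$ uniformly at random, each an ordered $m$-tuple of distinct vertices. Each block is uniformly distributed among the at most $N^m$ such tuples. So the expected number of pairs $(y,K)$, with $K$ a chosen block and $(y;z_0,K)$ a good fan, is at least $\beta Nq$. Fix blocks with at least this many such pairs.

Apply Lemma~\ref{lem:merge}, and keep only the following vertices: the set $X'$ of neighbors of $z_0$ in $X$, the set $Y'$ of neighbors of $z_0$ in $Y$, and the blocks that occur in one of these pairs. Every $y \in Y'$ has at least $\eps N/2$ neighbors in $X'$, because $yz_0$ is heavy. Every remaining block has at most $\eps N/4$ non-neighbors in $X'$, because these form the set $P_0$ of a good fan. Finally, at least $\beta Nq$ edges join $Y'$ to the blocks, so at least $\beta N/2 \ge n$ vertices of $Y'$ are each adjacent to at least $\beta q/2 \ge \beta N/(4m) \ge n$ blocks. Since $2n \le \eps N/4$, Lemma~\ref{lem:oneside} gives $\T_n \le T_\Gamma$.
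\end{proof}

We do not know whether $\delta$ can be taken to be polynomial in $\eps$.

\subsection{Graphs with few triangles}

No other graphs work, even if we allow far more extra terms than the single one in~\eqref{eq:simplex}.

\begin{theorem}
\label{thm:converse}
For every $\delta>0$ there is an $\eps>0$ with the following property. Suppose that $\Gamma$ has parts of size $N$, that $n \ge \delta N$, and that $\T_n$ is the sum of a restriction of $T_\Gamma$ and a tensor of rank at most $n^2/2$. Then $\Gamma$ has at least $\eps N^3$ triangles.
\end{theorem}

\begin{proof}
Take $\eps$ from the removal lemma with $\gamma=\delta^2/2$. If $\Gamma$ has fewer than $\eps N^3$ triangles, then some set of fewer than $n^2/2$ edges meets all of them. The restriction places a linear form in $A$, $B$, or $C$ on each of these edges. Require these forms to vanish, along with the first factor of each extra term. Then $\tr ABC$ vanishes on a product of three subspaces whose codimensions sum to less than $n^2$. This is impossible, since $\T_n$ has slice rank $n^2$~\cite{capsets}; Lemma~\ref{lem:slice} below includes a proof.
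\end{proof}

Thus an algorithm with one product for each triangle of a graph on $O(n)$ vertices, and at most $n^2/2$ other products, uses $\Omega(n^3)$ products.

\section{Gadgets and a construction for general hypergraphs}
\label{sec:general}

Let $H$ be a hypergraph with a set $V$ of $h$ vertices and a list of $k \ge 1$ edges $e \subseteq V$. We allow repeated and empty edges. Given sets $X_u$ for $u \in V$, we write $X_e=\prod_{u \in e} X_u$, and $x_e$ for the projection of $x \in X_V$ to $X_e$. A \emph{host} $\Gamma$ for $H$ consists of nonempty finite parts $X_u$ and a subset $\Gamma_e \subseteq X_e$ for each edge. A \emph{copy} is a point $x \in X_V$ with $x_e \in \Gamma_e$ for all $e$, and the \emph{density} of $\Gamma$ is the fraction of points that are copies. Define
\[
T_\Gamma\big( (A_e)_e \big) = \sum_{x \text{ a copy}} \; \prod_e A_e(x_e) \, ,
\]
where again we take $A_e$ to vanish on the holes $X_e \setminus \Gamma_e$. Let $T_{H,n}$ be the tensor of the host with parts $[n]$ and no holes. For a triangle this is $\T_n$. For a cycle it is the trace of an iterated matrix product, and for a complete graph or hypergraph it counts weighted cliques. When every vertex lies in exactly two edges, it is the contraction of a tensor network.

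\begin{theorem}
\label{thm:general}
For every hypergraph $H$ without isolated vertices and every $\eps>0$, there is a $\delta>0$ such that the following holds over any infinite field. If $\Gamma$ is a host for $H$ with parts of size $N$ and density at least $\eps$, then $T_{H,n} \le T_\Gamma$ for $n=\lfloor \delta N \rfloor$.
\end{theorem}

As before, interpolation suffices when there are few holes.

\begin{lemma}
\label{lem:few}
Suppose $H$ has no isolated vertices, and $\Gamma$ has parts of size $q \ge 2k$. If the fraction of holes in each $X_e$ is less than $(2k)^{-h}$, then $T_{H,n} \le T_\Gamma$ for $n=\lfloor q/(2k) \rfloor$.
\end{lemma}

\begin{proof}
We treat the vertices $v$ one at a time. For $e \ni v$, a \emph{line} in $X_e$ is obtained by fixing all coordinates but $x_v$. Call it bad if it has more than $q/(2k)$ holes. Form a new host by replacing $X_v$ with $[n]$, filling the bad lines entirely with holes, and leaving no holes on the other lines. Its tensor is a restriction of the old one: put zeros on the bad lines, and encode the others by Lemma~\ref{lem:interp} with every $t_e=n$, which is allowed since $k(2n-1)<q$.

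This step multiplies each fraction of holes by at most $2k$. Afterwards membership in $\Gamma_e$ does not depend on $x_v$, and later steps preserve this property. At the end, then, each $\Gamma_e$ is either empty or all of $[n]^e$. Its fraction of holes is less than $1$, so it is all of $[n]^e$.
\end{proof}

It remains to make all the edges nearly complete. The trade in Lemma~\ref{lem:merge} is no longer enough, since two edges may share several vertices, and helping either one then harms the other. We instead use devices of constant size that help every edge at once.

\begin{definition}
A \emph{gadget} for $H$ specifies, for each $u \in V$, a finite set $P_u$ and a disjoint, nonempty finite set $I_u$ of labels. A \emph{sample} from a host assigns a point of $X_u$ to each label in $P_u \cup I_u$, with repetitions allowed. The points labeled by the $P_u$ are the \emph{anchors}, and the tuple $b_u \in X_u^{I_u}$ is the \emph{block} at $u$. For $t \in I_e$, let $b(t) \in X_e$ be the corresponding tuple of points. Given a host and a sample, each edge $e$ either rejects or outputs an array $\lambda_e \in \F^{I_e}$, subject to the following.
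\begin{itemize}
\item[(G1)] The responses of the edges are determined by the \emph{record} of the sample, which lists, for every edge $e$, the tuples of labels whose points lie in $\Gamma_e$.
\item[(G2)] For a given host, the response of $e$ depends only on the anchors and the blocks at vertices of $e$.
\item[(G3)] $\lambda_e(t)=0$ unless $b(t) \in \Gamma_e$.
\item[(G4)] If no edge rejects, then $\sum_{t \in I_V} \prod_e \lambda_e(t_e) = 1$.
\end{itemize}
The gadget is \emph{$\eta$-reliable} if, for every host of density at least $\eta$, the probability that some edge rejects a uniformly random sample is at most $\eta$.
\end{definition}

The anchors play the role of the vertex $z_0$ in Section~\ref{sec:blocks}. Note that a single gadget has to work for all hosts, whatever the sizes of their parts. This strong requirement is what makes an induction possible.

\begin{proposition}
\label{prop:gadget}
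Every hypergraph $H$ has an $\eta$-reliable gadget for every $0<\eta \le 1$.
\end{proposition}

\begin{proof}
We use induction on $h$. If $h=0$, each $X_e$ is a single point. Let $e$ reject if $\Gamma_e$ is empty, and output $1$ otherwise.

For $h \ge 1$, fix a vertex $v$, and write $U=V \setminus \{v\}$ and $e^-=e \setminus \{v\}$. Let $H^-$ be the hypergraph on $U$ with an edge $e^-$ for every edge $e$. If $v$ is isolated, we use a gadget for $H^-$, with $P_v$ empty and $|I_v|=1$. So suppose $v$ lies in $s \ge 1$ edges. Let $H_v$ be the hypergraph on $U$ with an edge $e^-$ for every $e \ni v$. Each $y \in X_v$ gives a host $\Gamma^y$ for $H_v$, with sets $\{x \in X_{e^-} : (x,y) \in \Gamma_e\}$.

We will combine a gadget for $H_v$, interpolation at $v$, and a gadget for $H^-$. Put $\theta=\eta/(16s)$, and let $\G_1$ be a $(\theta/4)$-reliable gadget for $H_v$, with labels $P^1_u$ and $I^1_u$. Let $B_u=X_u^{I^1_u}$ be the set of its possible blocks at $u$.

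\medskip
\noindent\emph{An auxiliary host.}
A \emph{probe} is a pair $\alpha=(c,a)$, where $c \in X_U$ and $a$ is a choice of anchors for $\G_1$. Call $y \in X_v$ \emph{live} for $\alpha$ if $c$ is a copy in $\Gamma^y$. Given a nonempty list $Y$ of points of $X_v$, let $\mu_Y(\alpha)$ be the fraction of its entries that are live. For $e \ni v$ and $b \in B_{e^-}$, let $\phi_{Y,e}(\alpha,b)$ be the fraction of its entries $y$ such that $y$ is live and $e^-$ rejects when $\G_1$ is run on $\Gamma^y$ with anchors $a$ and blocks $b$. This is well defined by (G2).

Define a host $\Delta(Y,\alpha)$ for $H^-$, with parts $B_u$, by letting $b \in B_{e^-}$ belong to the set for $e^-$ when
\begin{align*}
& b(t) \in \Gamma_e \text{ for all } t \in I^1_e && \text{if } v \notin e \, , \\
& \mu_Y(\alpha) \ge \eta/4 \ \text{ and } \ \phi_{Y,e}(\alpha,b) \le \theta && \text{if } v \in e \, .
\end{align*}
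Call $Y$ \emph{rich} if $(x,y)$ is a copy in $\Gamma$ with probability at least $\eta/2$, for a uniform $x \in X_U$ and a uniform entry $y$ of $Y$. We claim that there is a $\beta \in (0,1)$, independent of $\Gamma$ and of the length of $Y$, such that
\begin{equation}
\label{eq:claim}
\Pr_{\alpha,\; b \in B_U} \big[\, b \text{ is a copy in } \Delta(Y,\alpha) \,\big] \ge \beta
\qquad \text{whenever $Y$ is rich.}
\end{equation}

To prove this, call $x \in X_U$ \emph{heavy} if $(x,y)$ is a copy for at least a fraction $\eta/4$ of the entries of $Y$. At least a fraction $\eta/4$ of $X_U$ is heavy. Let $w$ be the total number of points that make up $(c,a,b)$, and let $M=2w^2+1$. Choose independent uniformly random maps $Q_u \colon [M] \to X_u$, and call $Q$ heavy if $(Q_u(j_u))_{u \in U}$ is heavy for every $j \in [M]^U$. Applying Jensen's inequality once in each coordinate, as in~\cite{erdos}, gives
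\[
\Pr[Q \text{ is heavy}] \ge (\eta/4)^{M^{h-1}} \, .
\]
Now let $\tau$ assign an independent uniform element of $[M]$ to each of the $w$ positions, and obtain $(c,a,b)$ by applying the appropriate $Q_u$ in each position.

Fix a heavy $Q$. Then $\mu_Y(\alpha) \ge \eta/4$ for every $\tau$, and $b$ always satisfies the conditions for the edges not containing $v$. For each entry $y$, pull $\Gamma^y$ back along $Q$ to a host with parts $[M]$. If this host has density less than $\theta/4$, then $y$ is live with probability less than $\theta/4$. Otherwise $\G_1$ rejects with probability at most $\theta/4$, since by (G1) running it on $\Gamma^y$ with $(a,b)$ is the same as running it on the pullback with a uniform sample.

By Markov's inequality, the fraction of entries that are both live and rejected exceeds $\theta$ with probability at most $1/4$. Also, $\tau$ fails to be injective with probability at most $\binom{w}{2}/M \le 1/4$. So with probability at least $1/2$, the map $\tau$ is injective and $b$ is a copy in $\Delta(Y,\alpha)$. On the other hand, for each fixed injective $\tau$ and a random $Q$, the triple $(c,a,b)$ is uniformly distributed. This proves~\eqref{eq:claim} with $\beta=\frac12 (\eta/4)^{M^{h-1}}$.

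\medskip
\noindent\emph{The new gadget.}
Let $\G_2$ be an $(\eta\beta/5)$-reliable gadget for $H^-$, with labels $P^2_u$ and $I^2_u$. Choose $K$ with $(1-\beta)^K \le \eta/5$, and let $D$ be a large integer, to be fixed last. A sample for the new gadget consists of the following.
\begin{itemize}
\item The anchors are a list $Y_0 \in X_v^D$; pairs $(\alpha_\ell,g_\ell)$ for $\ell \in [K]$, with $\alpha_\ell$ a probe and $g_\ell \in B_U$; and an element of $B_u$ for each $u \in U$ and each label in $P^2_u$.
\item The block at $v$ is a list $Y=(y_1,\ldots,y_D)$, so $I_v=[D]$. The block at $u \in U$ consists of an element $b_u^i \in B_u$ for each $i \in I^2_u$, so $I_u=I^2_u \times I^1_u$.
\end{itemize}
An edge $e$ responds as follows.
\begin{enumerate}
\item Find the least $\ell$ such that $g_\ell$ is a copy in $\Delta(Y_0,\alpha_\ell)$, and reject if there is none. Write $\alpha=(c,a)$ for this $\alpha_\ell$, and $\Delta=\Delta(Y_0,\alpha)$.
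\item The elements of $B_u$ labeled by $P^2_u$ and $I^2_u$ form a sample from $\Delta$. Run $\G_2$ on it, and reject if $e^-$ rejects. Otherwise let $\nu_e$ be the output of $e^-$.
\item If $v \notin e$, output $\lambda_e(i,t)=\nu_e(i)$ for $i \in I^2_e$ and $t \in I^1_e$.
\item If $v \in e$, let $J$ be the set of $r \in [D]$ such that $y_r$ is live for $\alpha$. For each $r \in J$ and $i \in I^2_{e^-}$, run $\G_1$ on $\Gamma^{y_r}$ with anchors $a$ and blocks $b^i=(b_u^{i_u})_{u \in e^-}$. Let $S_{e,i} \subseteq J$ be the set of $r$ for which $e^-$ rejects, and let $\sigma_{e,r,i}$ be its output for the other $r \in J$. Reject unless
\begin{equation}
\label{eq:test}
s\,|S_{e,i}| < |J| \qquad \text{for every $i$ with } \nu_e(i) \ne 0 \, .
\end{equation}
For these $i$ let $f_{e,i}=L_{e,S_{e,i}}(1) \in \F^J$. Here we use the maps of Lemma~\ref{lem:interp} for the set $J$, with $n=1$ and every $t_e=\lfloor (|J|-1)/s \rfloor$, fixed in advance for each nonempty $J \subseteq [D]$. Output
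\[
\lambda_e(r,i,t) =
\begin{cases}
\nu_e(i)\, f_{e,i}(r)\, \sigma_{e,r,i}(t) & \text{if } \nu_e(i) \ne 0 \text{ and } r \in J \setminus S_{e,i} \, , \\
0 & \text{otherwise.}
\end{cases}
\]
\end{enumerate}

Every step asks only whether tuples of sampled points lie in the sets of $\Gamma$, so (G1) holds. The probe $\alpha$ and the host $\Delta$ are determined by the anchors, and only edges containing $v$ consult $Y$, so (G2) follows from (G2) for $\G_1$ and $\G_2$. Property (G3) follows from (G3) for $\G_1$ if $v \in e$, and from (G3) for $\G_2$ and the definition of $\Delta$ if $v \notin e$.

For (G4), suppose no edge rejects, and fix $i \in I^2_U$ at which all the $\nu_e$ are nonzero. We suppress projections from the notation. If $r \in J$ lies in none of the $S_{e,i}$, then $\sum_{t \in I^1_U} \prod_{e \ni v} \sigma_{e,r,i}(t)=1$ by (G4) for $\G_1$. For all other $r \in J$ we have $\prod_{e \ni v} f_{e,i}(r)=0$. Using~\eqref{eq:interp},
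\[
\sum_{r,t} \prod_e \lambda_e = \prod_e \nu_e(i) \cdot \sum_{r \in J} \prod_{e \ni v} f_{e,i}(r) = \prod_e \nu_e(i) \, .
\]
The first and last expressions are also equal when some $\nu_e(i)=0$. Summing over $i$ gives $1$, by (G4) for $\G_2$.

\medskip
\noindent\emph{Reliability.}
Let $\Gamma$ have density at least $\eta$, and take a uniform sample. If $D$ is large enough, independently of $\Gamma$, then each of the following five events has probability at most $\eta/5$.
\begin{itemize}
\item[(a)] $Y_0$ is not rich. By Chebyshev's inequality this has probability at most $1/(D\eta^2)$.
\item[(b)] $Y_0$ is rich, but Step 1 finds no $\ell$. By~\eqref{eq:claim} this has probability at most $(1-\beta)^K$.
\item[(c)] $Y_0$ is rich and Step 1 succeeds, but $\Delta$ has density less than $\eta\beta/5$. Given $Y_0$ and success, each probe $\alpha$ is selected with probability proportional to the density of $\Delta(Y_0,\alpha)$. The mean of this density is at least $\beta$ by~\eqref{eq:claim}, so the probability is at most $(\eta\beta/5)/\beta$.
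\item[(d)] $\Delta$ has density at least $\eta\beta/5$, but some edge rejects in Step 2. This is bounded by the reliability of $\G_2$, whose sample is independent of $\Delta$.
\item[(e)] Replacing $Y_0$ with $Y$ changes one of the numbers $\mu_{Y_0}(\alpha_\ell)$ or $\phi_{Y_0,e}(\alpha_\ell,b^i)$ by more than $\theta$, for some $\ell \in [K]$, $e \ni v$, and $i \in I^2_{e^-}$. Given the rest of the sample, each change is the difference of two independent, identically distributed averages of $D$ independent indicators. It exceeds $\theta$ in absolute value with probability at most $1/(2D\theta^2)$, and the number of these comparisons does not depend on $D$.
\end{itemize}
Suppose none of these occurs. Then no edge rejects in Steps 1 and 2. If $v \in e$ and $\nu_e(i) \ne 0$, then (G3) for $\G_2$ gives $\mu_{Y_0}(\alpha) \ge \eta/4$ and $\phi_{Y_0,e}(\alpha,b^i) \le \theta$. Hence
\[
s\,|S_{e,i}| \le 2s\theta D = \frac{\eta}{8} D < \Big( \frac{\eta}{4}-\theta \Big) D \le |J| \, ,
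\]
so~\eqref{eq:test} holds and no edge rejects.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Take an $\eta$-reliable gadget with $\eta=\min\{\eps,(2k)^{-h}/3\}$. Let $m=\max_u |I_u|$ and $\delta=1/(2khm^2)$; the label sets constructed above do not depend on the field. We may assume $N \ge 1/\delta$.

Choose the anchors uniformly at random. In each $X_u$, choose $q=\lfloor N/m \rfloor$ disjoint blocks uniformly at random, each without repeated points. Every $j \in [q]^V$ selects one block at each vertex, and hence a sample. This sample is distributed as a uniform one conditioned on no block having a repeated point, an event of probability at least $1-hm^2/(2N) \ge 1/2$. So it is rejected with probability at most $2\eta$, and we can fix the anchors and blocks so that at most a fraction $2\eta$ of all $j$ are rejected.

By (G2), the response of $e$ depends only on $j_e$. Define a host $\Gamma'$ with parts $[q]$ by letting $\Gamma'_e$ consist of the $j_e$ that $e$ does not reject. For each such $j_e$, with blocks $b$ and output $\lambda_e$, substitute
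\[
A_e\big( b(t) \big) = \lambda_e(t)\, A'_e(j_e) \qquad (t \in I_e) \, ,
\]
and set all other entries to zero. This respects the holes of $\Gamma$ by (G3), and it turns $T_\Gamma$ into $T_{\Gamma'}$ by (G4). Each fraction of holes in $\Gamma'$ is at most $2\eta<(2k)^{-h}$. Since $\lfloor q/(2k) \rfloor = \lfloor N/(2km) \rfloor \ge \lfloor \delta N \rfloor$, Lemma~\ref{lem:few} completes the proof.
\end{proof}

This restriction is also cheap to compute. It consists of copying and scaling entries, and of interpolating and evaluating a polynomial on each line, which takes $O(N \log^3 N)$ operations per line~\cite[Chapter 10]{GG}. So if the edges of $H$ have size at most $r$, any arithmetic circuit for $T_\Gamma$ gives one for $T_{H,n}$ with $O(N^r \log^3 N)$ additional gates. In this sense, counting weighted copies of $H$ in any one host of positive density is as hard as counting them in the complete host.

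We close with the converse. The following lemma uses the leading-term argument for slice rank of Sawin and Tao~\cite{ST}.

\begin{lemma}
\label{lem:slice}
Suppose every vertex of $H$ lies in at least two edges. If $T_{H,n}$ vanishes on a product of subspaces $W_e \subseteq \F^{[n]^e}$, then $\sum_e n^{-|e|} \codim W_e \ge 1$.
\end{lemma}

\begin{proof}
Number the vertices $1,\ldots,h$. For each $u$, choose nonzero integers $c_{e,u}$, indexed by the edges $e \ni u$, whose sum is zero. Give $i \in [n]^e$ the weight $\sum_{u \in e} c_{e,u} i_u M^u$, where $M$ is so large that distinct positions in $[n]^e$ have distinct weights. For every $j \in [n]^V$, the weights of the $j_e$ sum to zero.

The leading position of a nonzero array is the position of greatest weight in its support. By Gaussian elimination, exactly $\dim W_e$ positions are leading positions of elements of $W_e$. If the inequality fails, a union bound gives an $i \in [n]^V$ such that each $i_e$ is the leading position of some $A_e \in W_e$. Suppose the term indexed by $j$ in $T_{H,n}((A_e)_e)$ is nonzero. Then each $j_e$ weighs at most as much as $i_e$. The totals agree, so $j=i$. Thus exactly one term is nonzero, a contradiction.
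\end{proof}

Now suppose the edges of $H$ are distinct and all have size $r$, and that every vertex lies in at least two of them. The hypergraph removal lemma~\cite{gowers,NRS,tao} says that for every $\gamma>0$ there is an $\eps>0$ such that, in any host with parts of size $N$ and density less than $\eps$, all copies can be destroyed by deleting fewer than $\gamma N^r$ elements from each $\Gamma_e$. Take $\gamma=\delta^r/k$. If such a host had $T_{H,n} \le T_\Gamma$ with $n \ge \delta N$, then requiring the linear forms on the deleted elements to vanish would contradict Lemma~\ref{lem:slice}. Together with Theorem~\ref{thm:general}, this shows that for these $H$, a family of hosts with parts of size $N$ restricts to complete hosts of size $\Omega(N)$ if and only if its density is bounded away from zero.

\end{document}
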